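# Minimax Detection Rates for Invariant Causal Prediction with Many Unknown Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large a violation of invariance must be to be detectable from sequential data with unknown environments. Consider $n$ Gaussian observations with at most $L\ge 2$ change points, environments of length at least $m$, and a regression with $p$ coefficients. The mean and covariance of the predictors may change arbitrarily. Put $\ell=\log(1+n/(mL^2))$. If $m$ exceeds both $(1+\eta)p$ and a constant, for any fixed $\eta>0$, the minimax rate for the total squared deviation from invariance is $L(\sqrt{p\ell}+\ell)$. If $m\le p$, it is $\min\{n,L(p+\ell)\}$. With frequent changes, the rate therefore drops from $n$ to $\sqrt n$ as $m/p$ passes one. The bounds are non-asymptotic and match up to constants. They are attained by a scaled residual test that has finite-sample level, runs in polynomial time and does not need to know $L$.

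## 1 Introduction

The regression of a response on its direct causes is unaffected by interventions elsewhere in the system. Invariant causal prediction (Peters et al., 2016) uses this fact by testing each set of predictors for invariance and intersecting the accepted sets. Pfister, Bühlmann and Peters (2019), henceforth PBP, showed that the environments need not be known if the data are ordered in time. The coverage of their method depends only on the level of the tests. How much it discovers depends on their power.

The main power result of PBP, their Theorem 4.1, concerns a Gaussian change point model of fixed dimension, with a fixed number of environments whose lengths are proportional to $n$. Their test compares the blocks in a collection $\mathcal E_n$, which must have a block inside every environment. Let $r_n$ be the smallest block length and $k$ a moment index. The test is consistent if the coefficients or noise variances of two environments differ by an amount of larger order than
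$$|\mathcal E_n|^{1/k}/\sqrt{r_n}. \tag{1.1}$$
No lower bound is given. Moreover, (1.1) asks for one change that is visible on its own. A system that is perturbed often and weakly may have no such change and still be far from invariant.

### 1.1 Contribution and relation to other work

We replace (1.1) by a condition on the total squared deviation from invariance, and show that this condition is necessary and sufficient up to constants (Theorems 4.1 and 4.2). The number of environments, their lengths and the dimension may all depend on $n$. No eigenvalue bounds are imposed on the predictors. In the setting of PBP, one test attains the rate $n^{-1/2}$ with no choice of grid. With $L$ equally spaced changes and fixed dimension, it detects changes that are smaller by a factor $L^{1/4}$ than those visible from two environments alone. We also locate a transition at $m/p=1$. Below it, evidence can no longer be accumulated across environments in this way.

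Optimal conditions for detecting individual change points are known for means (Verzelen et al., 2023; Pilliat et al., 2023), and Cho et al. (2024) treat regression with a fixed predictor covariance. These conditions are imposed on each change separately. In the causal literature, Huang et al. (2024) detect changes of the causal mechanism, and Goddard et al. (2022) give lower bounds for two known environments.

The closest work on accumulating weak changes is Kou and Walther (2022). They find the detection boundary, with sharp constants, for many blocks of a common elevated mean in a sequence with known baseline and variance. We do not obtain sharp constants. In our problem the baseline is an unknown regression, the variance is unknown and may change, and the changes have arbitrary directions and durations. The form of the rate for long environments is familiar from sparse and group-sparse detection (Baraud, 2002; Collier et al., 2017; Kotekal and Gao, 2023), and that part of our lower bound uses the standard argument from this literature. The work lies in attaining the rate when the groups are unknown and the design changes.

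For two samples, Gao and Wang (2022) note that testing conditionally on the design is impossible once a sample has at most $p$ points. Our bound for short environments is unconditional. It is close in spirit to the difficulties caused by an unknown covariance in Verzelen and Gassiat (2018).

Several devices are borrowed. Scaled residual tests are due to Shah and Bühlmann (2018), and removing nuisance parameters by randomization goes back to Durbin (1961). Windows are grouped into disjoint layers as in Kou and Walther (2022). Deleting the diagonal of a hat matrix is a standard protection against heteroscedasticity (e.g., Chao et al., 2014). The main new steps are Lemmas A.3 and A.4, which control the windows that contain a change point.

Section 2 recalls the framework, Section 3 constructs the test and Section 4 gives the rates. The proofs of the theorems and corollaries are in the appendices.

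## 2 Invariant causal prediction

### 2.1 Structural invariance

We observe $(Y_t,X_t)\in\mathbb R\times\mathbb R^{1\times d}$ for $t=1,\dots,n$. For $S\subseteq\{1,\dots,d\}$, put $p=|S|+1$ and $x_t=(1,X_t^S)$. Let $\mathbf X$ be the $n\times p$ matrix with rows $x_t$, and let $\mathbf Y$ be the response vector.

**Definition 2.1 (invariant set).** The set $S$ is invariant if
$$H_{0,S}:\quad \mathbf Y=\mathbf X\beta+\sigma\varepsilon\ \text{ for some }\beta\in\mathbb R^p,\ \sigma>0,\text{ with }\varepsilon\sim\mathcal N(0,I_n)\text{ independent of }\mathbf X.$$

This is hypothesis (3.1) of PBP, with an intercept and with zero coefficients allowed. The law of $\mathbf X$ is unrestricted.

### 2.2 Invariant prediction and coverage

**Assumption 1 (structural invariance).** Some set $S^*$ is invariant.

Let $\tilde S\subseteq S^*$ be the intersection of all invariant sets. Given a test of each $H_{0,S}$, let $\hat S$ be the intersection of the accepted sets, or $\varnothing$ if none is accepted. If the tests have level $\alpha$, then $\mathbb P(\hat S\subseteq S^*)\ge1-\alpha$, because $S^*$ is accepted with at least that probability.

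## 3 Tests for $H_{0,S}$ based on scaled residuals

Fix $S$ and $\eta\in(0,1]$. Put
$$m_*=\max\{\lceil(1+\eta)p\rceil,\ m_0\},$$
where the integer $m_0\ge16/\eta$ depends only on $\eta$ and is chosen in Lemma A.4. The test has one integer parameter $m\in[m_*,n]$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm.

### 3.1 Scaled residual tests

Let $H$ be the orthogonal projection onto the columns of $\mathbf X$, and let $R=(I-H)\mathbf Y$. Draw $\xi\sim\mathcal N(0,I_n)$ independently of the data and set
$$z=\|(I-H)\xi\|\,\frac{R}{\|R\|}+H\xi .$$
Under $H_{0,S}$ and given $\mathbf X$, the scaled residual $R/\|R\|$ is uniform on the unit sphere of the range of $I-H$. Hence $z\sim\mathcal N(0,I_n)$.

### 3.2 Choosing test statistics

**Windows.** For an integer $r\in[m_*,n]$, put $h=\lfloor\eta r/8\rfloor$ and $b=r-h$. Let $\mathcal W_r$ consist of the intervals $\{ih+1,\dots,ih+b\}\subseteq\{1,\dots,n\}$ with $i\ge0$, together with $\{n-b+1,\dots,n\}$. We have $p\le(1-\eta/2)r$ and $h\ge\eta r/16$. This gives the following properties, with $C$ depending only on $\eta$.

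- **(W1)** $b-p\ge3\eta r/8\ge6$.
- **(W2)** An interval $e$ with $|e|\ge r$ contains at least $|e|/(2r)$ disjoint windows and meets at most $C|e|/r$ windows. A shorter interval is covered by at most $C$ windows.
- **(W3)** $\mathcal W_r$ splits into at most $\nu=\lceil16/\eta\rceil+1$ *layers*, each consisting of at most $2n/r$ disjoint windows. To see this, group $i$ modulo $\nu-1$ and put the last window in its own layer.

For an index set $B$, let $I_B$ be the coordinate projection. Let $P_B$ be the projection onto the columns of $I_B\mathbf X$, and put $Q_B=I_B-P_B$. A *family* at scale $r$ is one of the collections $\{P_B\}$ or $\{Q_B\}$, with $B$ running through one layer of $\mathcal W_r$. Its members are mutually orthogonal.

**Detecting shifts in the residual norms.** For a projection $\Pi$, write $u_\Pi(y)=\|\Pi y\|-\sqrt{\operatorname{rank}\Pi}$. For a family $\mathcal F$ with sum $\Pi_{\mathcal F}$ and an integer $a\ge0$, define
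$$T_{\mathcal F,a}(y)=\Big\{\sum_{\Pi\in\mathcal F}(|u_\Pi(y)|-a)_+^2\Big\}^{1/2},\qquad U_{\mathcal F}(y)=|u_{\Pi_{\mathcal F}}(y)|.$$
Both functions are 1-Lipschitz. The number $t_{\mathcal F,a}=\{\mathbb E_\xi T_{\mathcal F,a}(\xi)^2\}^{1/2}$ depends only on $a$ and the ranks.

**Detecting many weak shifts in the coefficients.** Draw a set $\Omega\subseteq\{1,\dots,n\}$ by keeping each index independently with probability $q=1-\eta/8$. Define
$$M_r=\sum_{B\in\mathcal W_r}\big(P_{B\cap\Omega}-\operatorname{diag}P_{B\cap\Omega}\big).$$
By (W3), $\|M_r\|\le\nu$ and $\|M_r\|_F\le\nu\sqrt{2pn/r}$.

**The test.** Put $w_{j,a}=\log\{20\nu(j+1)^2(a+1)^2/\alpha\}$. The test $\varphi_m$ rejects if, for some scale $r=2^jm\le n$ with $j\ge0$, some family $\mathcal F$ at that scale and some integer $a\ge0$, at least one of the following holds:
$$T_{\mathcal F,a}(z)>t_{\mathcal F,a}+\sqrt{2w_{j,a}},\qquad U_{\mathcal F}(z)>\sqrt2+\sqrt{2w_{j,0}},\qquad z^\top M_rz>4w_{j,0}\|M_r\|_F. \tag{3.1}$$
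Only thresholds $a\le\|z\|+\sqrt n$ can lead to rejection, so the test runs in polynomial time.

**Proposition 3.1 (level).** The test $\varphi_m$ has level $\alpha$ for $H_{0,S}$.

*Proof.* Condition on $(\mathbf X,\Omega)$. By (G1)–(G3) in Appendix B, each event in (3.1) has probability at most $e^{-w}$, where $w$ is the number appearing in it. The sum of these probabilities is at most $5\nu(\pi^2/6)^2\alpha/(20\nu)<\alpha$. $\square$

The randomization can be removed by rejecting when $\mathbb E(\varphi_m\mid\mathbf Y,\mathbf X)\ge1/2$. By Markov's inequality, this at most doubles each error probability.

## 4 Detection rates

### 4.1 Change point model

Fix $K\ge2$.

**Assumption 2 (Gaussian change point model).** The vectors $(Y_t,X_t^S)$ are independent and nondegenerate Gaussian. Their law is constant on each of at most $L+1$ intervals, called environments, which partition $\{1,\dots,n\}$. Writing
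$$Y_t\mid x_t\sim\mathcal N(x_t\beta_t,\sigma_t^2),$$
we have $\max_t\sigma_t^2\le K\min_t\sigma_t^2$.

Condition (C2) of PBP also implies a bound on the variance ratio. Let $\mathcal P(L,m)$ be the set of laws satisfying Assumption 2 whose environments all have length at least $m$. In particular, $\mathcal P(L,1)$ has no spacing condition.

For fixed $\beta$, let $\tau_t^2(\beta)=\mathbb E\{x_t(\beta_t-\beta)\}^2$. We measure the deviation of a law $P$ from invariance by
$$\Delta(P)=\inf_{\beta\in\mathbb R^p,\ \sigma>0}\ \sum_{t=1}^n\min\Big\{1,\ \frac{\tau_t^2(\beta)+(\sigma_t-\sigma)^2}{\sigma^2}\Big\}\ \le\ n. \tag{4.1}$$
The numerator is the mean squared Wasserstein distance between the true conditional law and an invariant one.

This quantity is easily compared with differences of parameters. Suppose that $\sigma_t\le\bar\sigma$ and $\mathbb Ex_t^\top x_t\succeq\kappa I$ for all $t$, where $\kappa\ge0$. For any collection of disjoint pairs $(t,t')$,
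$$\Delta(P)\ge\frac1{16}\sum_{(t,t')}\min\Big\{1,\ \frac{\kappa\|\beta_t-\beta_{t'}\|^2+(\sigma_t-\sigma_{t'})^2}{\bar\sigma^2}\Big\}. \tag{4.2}$$
Indeed, every term in (4.1) is at least $1/4$ if $\sigma\ge2\bar\sigma$. Otherwise, apply the triangle inequality to each pair.

### 4.2 Finite-sample results

#### 4.2.1 Rates of tests for fixed sets $S$

Define
$$\ell=\log\Big(1+\frac n{mL^2}\Big),\qquad
\psi=\begin{cases}L(\sqrt{p\ell}+\ell),&m>p,\\[2pt] \min\{n,\ L(p+\ell)\},&m\le p.\end{cases}$$

**Theorem 4.1 (detection rate).** For every $\gamma\in(0,1)$ there is a constant $C=C(\eta,K,\gamma)$ with the following property. Let $m_*\le m\le n$ and $L\ge1$. Let $P$ satisfy Assumption 2, and let $L_0$ be the number of its environments that are shorter than $m$. If
$$\Delta(P)\ge C\log(e/\alpha)\,\big\{L(\sqrt{p\ell}+\ell)+mL_0\big\},$$
then $\mathbb P_P(\varphi_m=1)\ge1-\gamma$.

**Theorem 4.2 (lower bound).** For every $\gamma\in(0,1)$ there is a constant $c=c(\gamma)>0$ with the following property. Let $p,m\ge1$, $L\ge2$ and $n\ge2m$. For every test $\varphi$ of level $\alpha$ for $H_{0,S}$, there is $P\in\mathcal P(L,m)$ with
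$$\Delta(P)\ge c\psi\qquad\text{and}\qquad\mathbb P_P(\varphi=1)\le\alpha+\gamma .$$

Proofs are given in Appendices A.1 and A.2.

The parameter $m$ can be removed from the test. Let $\varphi^*$ reject if $\varphi_{m_*}$ rejects at level $\alpha/2$, or if $\varphi_{m_i}$ rejects at level $\alpha/(4i^2)$ for some $i\ge1$ with $m_i=\lceil n2^{-i}\rceil\ge m_*$. If $n<m_*$, it accepts. This test has level $\alpha$.

**Corollary 4.3 (minimax rate and adaptation).** Let $L\ge1$ and $m\le n$. For a constant $C=C(\eta,K,\alpha,\gamma)$, the tests below have power at least $1-\gamma$ against every $P\in\mathcal P(L,m)$ that satisfies the stated condition.

1. If $m\le p$: the test $\varphi^*$, when $\Delta(P)\ge C\psi$.
2. If $m\ge m_*$: the test $\varphi_m$, when $\Delta(P)\ge C\psi$.
3. If $m\ge m_*$: the test $\varphi^*$, when $\Delta(P)\ge C\psi\log\log(16n/m)$.

Thus, for $L\ge2$ and $n\ge2m$, the minimax detection rate is $\psi$ whenever $m\le p$ or $m\ge m_*$.

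For example, let $L\asymp n/m$ and $p\ge m_0$. Then $\psi\asymp n$ at $m=p$, whereas $\psi\asymp\sqrt n$ at $m=\lceil(1+\eta)p\rceil$.

**Remark 4.4 (comparison with PBP).** Suppose that $\kappa$ and $\bar\sigma$ in (4.2) are positive constants. Call $\delta=\|\beta_t-\beta_{t'}\|+|\sigma_t^2-\sigma_{t'}^2|$ the size of the change between two environments.

If $L$ and $p$ are fixed and $m\asymp n$, then $\psi\asymp1$ and $\Delta\gtrsim n\min(1,\delta^2)$. So $\varphi^*$ is consistent whenever $\sqrt n\,\delta\to\infty$. This includes every rate covered by (1.1).

Now take $L+1=n/m$ environments of length $m\ge m_*$, with consecutive changes of size at least $\delta\le1$. Then $\Delta\gtrsim n\delta^2$ and $\psi\asymp\sqrt{pL}$. Hence $\varphi_m$ has power at least $1-\gamma$ once
$$\delta\ge C\,(p/L)^{1/4}\,m^{-1/2}.$$
For fixed $p$ and $m$, this is of order $n^{-1/4}$, although no environment grows.

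#### 4.2.2 Rate of the estimator $\hat S$

**Corollary 4.5 (recovery of the plausible causal predictors).** Suppose Assumption 1 holds, and compute $\hat S$ from the tests $\varphi^*$ at level $\alpha/d$. Suppose every non-invariant set satisfies condition 1 or 3 of Corollary 4.3, with $(\alpha/d,\ 2^{-d}\gamma)$ in place of $(\alpha,\gamma)$. Then
$$\mathbb P(\hat S=\tilde S)\ge1-\alpha-\gamma.$$

Both corollaries are proved in Appendix A.3.

## 5 Summary

The detectability of a non-invariant set is governed by its total deviation from invariance. Without a spacing condition, we have found the minimax rate for all $n\ge2$, all $p$ and all $L\ge2$. With a spacing condition, we have found it on both sides of the transition at $m/p=1$.

Some questions remain open. For $p<m<m_*$, our bounds only place the rate between the two expressions in the definition of $\psi$. The lower bound does not cover $L=1$, and we do not show that the iterated logarithm in Corollary 4.3 is necessary. The lower bound for $m\le p$ uses nearly collinear predictors, so eigenvalue bounds might permit faster rates there. Like the power results of PBP, ours concern independent observations.

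# Supplementary material

## A Proofs

### A.1 Theorem 4.1

In this section, $c,C>0$ and the constants implicit in $\asymp$ depend only on $(\eta,K,\gamma)$. We set up notation and then deduce the theorem from Propositions A.1 and A.2, which are stated in Section A.1.1.

**Environments.** Let $J$ be the largest integer with $2^J\le\max\{1,n/(mL^2)\}$, and put $r=2^Jm$. Call an environment $e$, and each of its time points,

- *short* if $|e|<m$;
- *medium* if $m\le|e|<r$;
- *long* if $|e|\ge r$.

An index set is *pure* if it lies within one environment. For each medium $e$, fix a window $B_e\subseteq e$ in $\mathcal W_{2^jm}$, where $2^jm\le|e|<2^{j+1}m$. Almost surely, $P_B$ has rank $p$ for every window $B$.

**Signal given the design.** Let $F=(x_t\beta_t)_{t\le n}$, and let $\tilde\beta$ minimize $\|F-\mathbf X\beta\|$. Define
$$v=\frac{\mathbb E(\|R\|^2\mid\mathbf X)}{n-p},\qquad g=\frac{F-\mathbf X\tilde\beta}{\sqrt v},\qquad s_t=\frac{\sigma_t}{\sqrt v},$$
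$$A=\|g\|^2,\qquad V=\sum_{t\text{ not short}}(s_t-1)^2 .$$
Write $g_B=I_Bg$. Let $A_{\rm sh}$ and $A_{\rm med}$ be the parts of $A$ coming from short and medium times.

Since $v\ge\min_t\sigma_t^2$, we have $s_t^2\le K$. Hence $W=\operatorname{diag}(s_t^2-1)$ satisfies, for every matrix $E$,
$$|\operatorname{tr}(EW)|\le C\big(\|E\|_F\sqrt V+\|E\|\,mL_0\big). \tag{A.1}$$
Given $(\mathbf X,\Omega)$, the vector $z^\circ=R/\sqrt v+H\xi$ is Gaussian with mean $g$ and covariance
$$I+(I-H)W(I-H)\preceq KI.$$
For a projection $\Pi$ of rank $k$, put
$$D_\Pi=\mathbb E(\|\Pi z^\circ\|^2\mid\mathbf X)-k,\qquad \bar u_\Pi=\sqrt{k+D_\Pi}-\sqrt k .$$

**Proof of Theorem 4.1.** Let $L_1$ be the number of environments that are not long. Set $\lambda=J+1$, $\Lambda=\log(e/\alpha)$ and
$$\bar L=L_1+\sqrt{n/r},\qquad\Theta=\Lambda\lambda\bar L,\qquad\Psi=\Theta+\Lambda\bar L\sqrt{p\lambda}+mL_0 .$$
If $J\ge1$, then $\bar L\le4L$ and $\lambda\le C\ell$. If $J=0$, then $L_1=L_0$ and $\sqrt{n/r}\le CL\sqrt\ell$. In both cases
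$$\Psi\le C\Lambda\{L(\sqrt{p\ell}+\ell)+mL_0\}.$$
Suppose the test accepts with probability greater than $\gamma$. It suffices to show that $\Delta(P)\le C\Psi$.

There is a value of $(\mathbf X,\Omega)$ at which the conclusions of Proposition A.2 hold and the conditional acceptance probability exceeds $\gamma/2$. Fix this value, so that Proposition A.1 applies as well. The rest of the argument is deterministic. Let $\epsilon\in(0,1)$. Constants that may also depend on $\epsilon$ are written $C_\epsilon$.

*Step 1: selected windows.* Let $\mathcal B$ consist of the windows $B_e$ and of at most $CL_0$ windows of $\mathcal W_m$ that cover the short environments. Then $|\mathcal B|\le CL_1$. The corresponding projections lie in at most $C\min(L_1,\lambda)$ families.

Let $a\ge a_0$ be the smallest integer with $e^{-a^2/8}\le\epsilon2^{-\lambda}$. For $j\le J$ we have
$$a^2\le C_\epsilon\lambda,\qquad w_{j,a}\le C_\epsilon\Lambda\lambda,\qquad e^{-a^2/8}\sqrt{n/(2^jm)}\le2^{-\lambda/2}\bar L.$$
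Sum (A.6) over these families, and bound each remaining term by $4a^2$. This gives
$$\sum_{B\in\mathcal B}(\bar u_{P_B}^2+\bar u_{Q_B}^2)\le\Xi,\qquad\text{where }\ \Xi=C_\epsilon\Theta+C\epsilon A/p. \tag{A.2}$$
Next apply (A.6) at scale $r$, with the smallest integer $a'\ge a_0$ such that $e^{-a'^2/8}\le\epsilon\sqrt{r/n}$. Here $a'^2\le C_\epsilon\bar L$ and $w_{J,a'}\le C_\epsilon\Theta$. After enlarging the constants in $\Xi$, we obtain
$$\bar u_{P_B}^2\le\Xi\qquad\text{for every }B\in\mathcal W_r. \tag{A.3}$$

*Step 2: variances.* If $B$ is pure, then $Q_Bg=0$ and $Q_BH=0$. Thus $\bar u_{Q_B}^2=(|B|-p)(s_t-1)^2$ for $t\in B$. By (W1) and (A.2), the medium times contribute at most $C\Xi$ to $V$. For the long times, use (W1)–(W3) and apply (A.6) with $a=0$ to the families $\{Q_B\}$ at scale $r$. Together these bounds give
$$V\le C_\epsilon\Theta+CA/p. \tag{A.4}$$

*Step 3: coefficients.* Let $\mathcal B'$ be either $\{B_e:e\text{ medium}\}$ or a single pure window of $\mathcal W_r$. It consists of at most $\bar L$ disjoint pure windows, on which $P_Bg=g_B$. Put $\Pi=\sum_{B\in\mathcal B'}P_B$. Using $D_{P_B}=\bar u_{P_B}^2+2\sqrt p\,\bar u_{P_B}$ and (A.1)–(A.4), we get
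$$\begin{aligned}\sum_{B\in\mathcal B'}\|g_B\|^2&=\sum_{B\in\mathcal B'}D_{P_B}-\operatorname{tr}\{(I-H)\Pi(I-H)W\}\\&\le\Xi+2\sqrt{p\bar L\Xi}+C\sqrt{p\bar LV}+CmL_0\\&\le C\epsilon A+C_\epsilon\Psi .\end{aligned} \tag{A.5}$$
The last step uses $\sqrt{p\bar L\Theta}\le\Psi$ and $\sqrt{\bar LA}\le\epsilon A+\bar L/\epsilon$.

Every window, pure or not, satisfies
$$\|g_B\|^2\le\mathbb E(\|I_Bz^\circ\|^2\mid\mathbf X)\le2|B|+2\bar u_{P_B}^2+2\bar u_{Q_B}^2.$$
Therefore $A_{\rm sh}\le CmL_0+2\Xi$. Also $w_{J,0}\le C\Lambda\sqrt\lambda$, so (A.7) and (A.4) give $g^\top M_rg\le C\epsilon A+C_\epsilon\Psi$.

*Step 4: conclusion.* Insert the bounds of Step 3 into (A.9) and (A.10). This yields $A\le C\epsilon A+C_\epsilon\Psi$, where $C$ does not depend on $\epsilon$. Choose $\epsilon$ with $C\epsilon\le1/2$. Then $A\le C\Psi$, and $V\le C\Psi$ by (A.4). Finally, take $(\beta,\sigma)=(\tilde\beta,\sqrt v)$ in (4.1) and use (A.8):
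$$\Delta(P)\le mL_0+CA+V\le C\Psi.\qquad\square$$

#### A.1.1 Intermediate results

**Proposition A.1 (consequences of acceptance).** Suppose that, given $(\mathbf X,\Omega)$, the test accepts with probability greater than $\gamma/2$. Let $\mathcal F$ be a family at scale $2^jm$. Let $a\ge a_0$ be an integer, where $a_0$ is the universal constant of Lemma A.3. For families $\{Q_B\}$, the value $a=0$ is also allowed. Then
$$\sum_{\Pi\in\mathcal F}\bar u_\Pi^2\,\mathbf 1\{|\bar u_\Pi|\ge2a\}\le C\Big\{w_{j,a}\Big(1+e^{-a^2/8}\sqrt{\tfrac n{2^jm}}\Big)+e^{-a^2/8}\frac Ap\Big\}, \tag{A.6}$$
$$g^\top M_rg\le C\big\{w_{J,0}\sqrt{pn/r}+\sqrt A+\sqrt{pV}+mL_0\big\}. \tag{A.7}$$

**Proposition A.2 (properties of the design).** With probability at least $1-\gamma/2$ over $(\mathbf X,\Omega)$,
$$\sum_{t\text{ not short}}\tau_t^2(\tilde\beta)\le CvA, \tag{A.8}$$
$$A_{\rm med}\le C\sum_{e\text{ medium}}\|g_{B_e}\|^2, \tag{A.9}$$
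$$A\le C\max\Big\{g^\top M_rg,\ \ A_{\rm sh}+A_{\rm med},\ \max_{B\in\mathcal W_r\text{ pure}}\|g_B\|^2\Big\}. \tag{A.10}$$

The first lemma applies to every Gaussian vector, so it also covers windows that contain change points.

**Lemma A.3 (convexity bound).** There is a universal integer $a_0\ge2$ with the following property. Suppose that $a\ge a_0$, or that $a=0$ and $k\ge5$. Let
$$\phi(s)=(|\sqrt s-\sqrt k|-a)_+^2,\qquad\mu=\mathbb E\phi(\chi^2_k).$$
Then $\mu\le Ce^{-a^2/4}$. Moreover, there is a number $\kappa=\kappa(k,a)$ with $|\kappa|\le\sqrt{\mu/k}$ such that every Gaussian vector $y$ in $\mathbb R^k$ satisfies
$$\mathbb E\phi(\|y\|^2)-\mu-\kappa D\ \ge\ \tfrac18\bar u^2\,\mathbf 1\{|\bar u|\ge2a\}-C\sqrt\mu\,\frac{\|\mathbb Ey\|^2}k,$$
where $D=\mathbb E\|y\|^2-k$ and $\bar u=\sqrt{k+D}-\sqrt k$.

The second lemma is the reason for the random set $\Omega$. A prime on $\mathbb E$ or $\operatorname{Var}$ denotes conditioning on the rows $x_t$ at short and medium times.

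**Lemma A.4 (positivity after thinning).** The following holds if $m_0(\eta)$ is large enough. Fix $\beta$. Put $f_t=x_t(\beta_t-\beta)$ at long times and $f_t=0$ otherwise. With sums and maxima taken over long times,
$$\mathbb E'f^\top M_rf\ge c\sum_t\tau_t^2(\beta),\qquad\operatorname{Var}'(f^\top M_rf)\le Cr\max_t\tau_t^2(\beta)\sum_t\tau_t^2(\beta).$$

#### A.1.2 Proofs of intermediate results

**Proof of Lemma A.3.** Write $y=\theta+\Sigma^{1/2}\zeta$ with $\zeta$ standard Gaussian. Put $s=\|y\|^2$, $s_0=\|\zeta\|^2$ and $u=\sqrt{s_0}-\sqrt k$. By (G1) and (G2), $\mathbb P(|u|>\sqrt2+t)\le e^{-t^2/2}$. This gives the bound on $\mu$, and also $\mathbb Eu^4\le C$.

The function $\phi$ is continuously differentiable on $(0,\infty)$. Piecewise, it is either zero or of the form $(\sqrt s-\rho)^2$ with $\rho\ge0$, so it is convex. Hence
$$\mathcal R=\phi(s)-\phi(s_0)-\phi'(s_0)(s-s_0)\ge0,\qquad|\phi'(s_0)|=(|u|-a)_+/\sqrt{s_0}.$$
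Set $\kappa=\mathbb E\{\phi'(s_0)s_0\}/k$. The Cauchy–Schwarz inequality gives $|\kappa|\le\sqrt{\mu/k}$. By rotational symmetry of $\zeta$,
$$\mathbb E(s-s_0\mid s_0)=\|\theta\|^2+\frac{s_0}k\operatorname{tr}(\Sigma-I)=\frac{Ds_0}k-\frac{\|\theta\|^2(s_0-k)}k .$$
It follows that
$$\mathbb E\phi(s)-\mu-\kappa D=\mathbb E\mathcal R-\frac{\|\theta\|^2}k\,\mathbb E\Big\{(|u|-a)_+|u|\big(1+\sqrt{k/s_0}\big)\Big\}.$$
The last expectation is at most $C\sqrt\mu$, by Hölder's inequality. For $k\ge5$ this uses $\mathbb E(k/s_0)^2\le25/3$. For $k\le4$ we have $a\ge2$, so the integrand vanishes unless $s_0\ge k$. This proves the claim when $|\bar u|<2a$.

Now let $a\ge a_0$ and $|\bar u|\ge2a$. Jensen's inequality gives $\mathbb E\phi(s)\ge\bar u^2/4$. Since $|D|\le2\sqrt k|\bar u|+\bar u^2$, we have
$$\mu+|\kappa D|\le(\mu+2\sqrt\mu)\bar u^2\le\bar u^2/8$$
if $a_0$ is large enough. This proves the claim in this case.

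Finally let $a=0$. Then $\mathcal R=\sqrt{k/s_0}\,(\sqrt s-\sqrt{s_0})^2$. By Cauchy–Schwarz and (G5),
$$D^2=\{\mathbb E(s-s_0)\}^2\le\mathbb E\mathcal R\cdot\mathbb E\big\{\sqrt{s_0/k}\,(\sqrt s+\sqrt{s_0})^2\big\}\le2\sqrt3\,(2k+D)\,\mathbb E\mathcal R .$$
Also $D^2\ge\bar u^2(2k+D)$. Hence $\mathbb E\mathcal R\ge\bar u^2/8$. $\square$

**Proof of Proposition A.1.** All expectations are conditional on $(\mathbf X,\Omega)$. Both $\|(I-H)\xi\|$ and $\|R\|/\sqrt v$ have second moment $n-p$, and $\|z-z^\circ\|$ is the absolute value of their difference. So (G1) gives $\mathbb E\|z-z^\circ\|^2\le8K$. By (G1) again and Markov's inequality, each nonnegative 1-Lipschitz function $T$ satisfies
$$|T(z)-\{\mathbb ET(z^\circ)^2\}^{1/2}|\le C$$
with probability at least $1-\gamma/2$. This event meets the acceptance event.

Apply this observation separately to $T_{\mathcal F,a}$ and to $y\mapsto\|\Pi_{\mathcal F}y\|$. Write $N=|\mathcal F|$ and $w=w_{j,a}$, and let $k$ be the common rank. Since $t_{\mathcal F,a}^2=N\mu$, we obtain
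$$\mathbb ET_{\mathcal F,a}(z^\circ)^2-N\mu\le Cw(1+\sqrt{N\mu}),\qquad\Big|\sum_{\Pi\in\mathcal F}D_\Pi\Big|\le Cw\sqrt{Nk}.$$
Now apply Lemma A.3 to each $\Pi z^\circ$, viewed as a vector in the range of $\Pi$, and sum over $\mathcal F$. We have $\sum_\Pi\|\Pi g\|^2\le A$, $k\ge cp$ and $N\le2n/(2^jm)$. This proves (A.6).

For (A.7), write $M=M_r$. Its diagonal vanishes, so $\operatorname{tr}M=\operatorname{tr}(MW)=0$. Therefore
$$\mathbb Ez^{\circ\top}Mz^\circ=g^\top Mg-\operatorname{tr}(EW),\qquad E=HM+(I-H)MH .$$
Here $\|E\|\le C$ and $\|E\|_F\le C\sqrt p$. By (A.1), the trace term is at most $C(\sqrt{pV}+mL_0)$ in absolute value.

Next, $\mathbb E\|Mz^\circ\|^2\le C(A+pn/r)$. By (G1), the variance of $z^{\circ\top}Mz^\circ$ obeys a bound of the same form. Moreover,
$$|z^\top Mz-z^{\circ\top}Mz^\circ|\le2\|Mz^\circ\|\,\|z-z^\circ\|+C\|z-z^\circ\|^2 .$$
So, with probability at least $1-\gamma/2$,
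$$z^\top Mz\ge g^\top Mg-C\big(\sqrt{pn/r}+\sqrt A+\sqrt{pV}+mL_0\big).$$
This event also meets the acceptance event, which proves (A.7). $\square$

**Proof of Lemma A.4.** Constants in this proof depend only on $\eta$. Write $\tau_e$ for the value of $\tau_t(\beta)$ on a long environment $e$. For a window $B$, let $B^*=B\cap\Omega$ and
$$Z_B=\sum_{t\ne t'\in B^*}(P_{B^*})_{tt'}f_tf_{t'},\qquad\text{so that}\qquad f^\top M_rf=\sum_{B\in\mathcal W_r}Z_B.$$
We have $|Z_B|\le\|f_B\|^2$, and hence $\mathbb E'Z_B^2\le3(\mathbb E\|f_B\|^2)^2$ by (G5). Within a layer, the $Z_B$ are conditionally independent. The variance bound now follows from (W3).

*Windows inside a long environment $e$.* Here $f_{B^*}$ lies in the range of $P_{B^*}$, so
$$Z_B=\sum_{t\in B^*}\{1-(P_{B^*})_{tt}\}f_t^2.$$
The weights lie in $[0,1]$ and sum to at least $|B^*|-p$. Thus, for any $\delta>0$,
$$Z_B\ge\delta^2\tau_e^2\big(|B^*|-p-\#\{t\in B:|f_t|<\delta\tau_e\}\big).$$
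We have $\mathbb E|B^*|-p\ge(1-\eta/8)^2r-(1-\eta/2)r\ge\eta r/4$. By (G5), a small fixed $\delta$ gives
$$\mathbb E'Z_B\ge cr\tau_e^2. \tag{A.11}$$

*Arbitrary windows.* For an index set $I$, append two rows $x,y$ to $(x_t)_{t\in I}$. Let $k_I(x,y)$ be the off-diagonal entry of the resulting hat matrix that belongs to these two rows. We claim that $k_I$ is a positive semidefinite kernel. Put
$$G=\delta I_p+\sum_{t\in I}x_t^\top x_t,\qquad\omega(x)=(1+xG^{-1}x^\top)^{-1/2}.$$
The Woodbury formula gives
$$x(G+x^\top x+y^\top y)^{-1}y^\top=\omega(x)\omega(y)\sum_{i\ge0}\big\{\omega(x)\omega(y)\,xG^{-1}y^\top\big\}^{2i+1}.$$
Each summand is a positive semidefinite kernel. The left side is bounded by one in absolute value and tends to $k_I(x,y)$ as $\delta\downarrow0$. Hence
$$\langle\rho,\rho'\rangle_I=\iint k_I\,d\rho\,d\rho'$$
is a positive semidefinite form on finite signed measures.

Let $\rho_e$ be the signed measure with density $x(\beta_t-\beta)$ with respect to the law of $x_t$, for $t\in e$. Then $\|\rho_e\|_I^2\le\tau_e^2$.

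Take distinct $t\in e\cap B$ and $t'\in e'\cap B$, where $e$ and $e'$ are long. The set $B^*\setminus\{t,t'\}$ and its rows are independent of $x_t$ and $x_{t'}$, and of whether $t$ and $t'$ belong to $\Omega$. The expected contribution of this pair to $Z_B$ is therefore
$$q^2\,\mathbb E'\langle\rho_e,\rho_{e'}\rangle_{B^*\setminus\{t,t'\}}=\frac{q^2}{(1-q)^2}\,\mathbb E'\big[\mathbf 1\{t,t'\notin\Omega\}\langle\rho_e,\rho_{e'}\rangle_{B^*}\big].$$
This is a discrete analogue of Mecke's formula for Poisson processes. Its advantage is that all pairs now use the same kernel. With $n_e=|(e\cap B)\setminus\Omega|$, summing over pairs gives
$$\mathbb E'Z_B=\frac{q^2}{(1-q)^2}\,\mathbb E'\Big[\Big\|\sum_en_e\rho_e\Big\|_{B^*}^2-\sum_en_e\|\rho_e\|_{B^*}^2\Big]. \tag{A.12}$$

The same identity holds with $f$ set to zero outside one environment $e$. Combined with $|Z_B|\le\|f_B\|^2$, it shows that
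$$\mathbb E'\,n_e(n_e-1)\|\rho_e\|_{B^*}^2\le Cr\tau_e^2.$$
Since $n_e\le1+\sqrt r+n_e(n_e-1)/\sqrt r$, we deduce that $\mathbb E'n_e\|\rho_e\|_{B^*}^2\le C\sqrt r\,\tau_e^2$. Dropping the first term in (A.12) yields
$$\mathbb E'Z_B\ge-C\sqrt r\sum_{e\text{ long},\ e\cap B\ne\varnothing}\tau_e^2 .$$
Together with (A.11) and (W2), this gives
$$\mathbb E'f^\top M_rf\ge(c-Cr^{-1/2})\sum_{e\text{ long}}|e|\tau_e^2.$$
Since $r\ge m_0$, it remains to choose $m_0$ with $Cm_0^{-1/2}\le c/2$. $\square$

**Proof of Proposition A.2.** We use fewer than ten events. For each, the constants are chosen so that it fails with probability at most $\gamma/20$.

Lemma B.1(ii), applied to the medium and long environments, gives (A.8). Applied to the medium environments and to the windows $B_e$, it gives (A.9), because $|B_e|\ge|e|/3$.

We turn to (A.10), which is trivial if there is no long environment. Otherwise, condition on the short and medium rows and put
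$$\mathcal L(\beta)=\mathbb E'\|F-\mathbf X\beta\|^2,\qquad G=\mathbb E'\mathbf X^\top\mathbf X .$$
Apply Lemma B.1(ii) to the long environments. On the resulting event, $\mathbf X^\top\mathbf X\succeq cG$, and $\|F-\mathbf X\beta\|^2\asymp\mathcal L(\beta)$ for all $\beta$. If $\min\mathcal L=0$, then $A=0$ and there is nothing to prove. Otherwise, rescale the response so that $\min\mathcal L=1$. Then $\hat f=F-\mathbf X\tilde\beta$ satisfies $\|\hat f\|\asymp1$, and $\mathcal L(\tilde\beta)\le C_1$ for a constant $C_1$.

By homogeneity, it suffices to bound one of the three terms in (A.10) from below by a positive constant, with $\hat f$ in place of $g$. For a small constant $\omega>0$, consider the compact convex set
$$\mathcal C=\{\beta:\ \mathcal L(\beta)\le C_1,\ \ r\tau_t^2(\beta)\le\omega\text{ for all long }t\}.$$

*Case 1: $\tilde\beta\notin\mathcal C$.* Call a long environment $e$ exceptional if $r\tau_e^2(\beta)>\omega$ for some $\beta$ with $\mathcal L(\beta)\le C_1$. The function $\mathcal L$ is a sum of positive semidefinite quadratic forms in $(1,\beta)\in\mathbb R^{p+1}$, and the forms $|e|\tau_e^2$ are among the summands. Normalize the sum to be the identity on its range. The traces then add up to at most $p+1$, and each exceptional form has trace at least $\omega/C_1$. So there are at most $2pC_1/\omega$ exceptional environments.

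Fix one window of $\mathcal W_r$ inside each of them. This choice does not depend on the long rows. By Lemma B.1(i) and a union bound, all these windows have $\lambda_-\ge c_\omega>0$ with the required probability. If $\tilde\beta\notin\mathcal C$, then $r\tau_e^2(\tilde\beta)>\omega$ for some exceptional $e$. Its window satisfies $\|\hat f_B\|^2\ge c_\omega\omega/2$.

*Case 2: $\tilde\beta\in\mathcal C$.* Let $\beta_0$ minimize $\mathcal L$ over $\mathcal C$. It does not depend on the long rows or on $\Omega$. Define $f$ from $\beta_0$ as in Lemma A.4, and put $\Gamma=\mathbf X^\top(F-\mathbf X\beta_0)$. Optimality of $\beta_0$ gives $\langle\mathbb E'\Gamma,\tilde\beta-\beta_0\rangle\le0$. By the normal equations,
$$\|\mathbf X(\tilde\beta-\beta_0)\|^2=\langle\Gamma,\tilde\beta-\beta_0\rangle\le\langle\Gamma-\mathbb E'\Gamma,\tilde\beta-\beta_0\rangle .$$
Since $\mathbf X^\top\mathbf X\succeq cG$, the left side is at most $C\|G^{-1/2}(\Gamma-\mathbb E'\Gamma)\|^2$. Independence and (G5) give
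$$\mathbb E'\|G^{-1/2}(\Gamma-\mathbb E'\Gamma)\|^2\le3\sum_{t\text{ long}}\tau_t^2(\beta_0)\,\mathbb E'x_tG^{-1}x_t^\top\le\frac{3\omega p}r\le3\omega .$$
By Markov's inequality, we may thus assume $\|\mathbf X(\tilde\beta-\beta_0)\|^2\le C\omega$. By Lemma A.4 and Chebyshev's inequality, we may also assume
$$f^\top M_rf\ge c\sum_{t\text{ long}}\tau_t^2(\beta_0)-C\sqrt\omega.$$

If the short and medium times contribute at least $\omega$ to $\|\hat f\|^2$, we are done. Otherwise $\|\hat f-f\|^2\le C\omega$. For small $\omega$, we then have $\sum_{t\text{ long}}\tau_t^2(\beta_0)\asymp\|f\|^2\asymp1$. Since $\|M_r\|\le\nu$, it follows that
$$\hat f^\top M_r\hat f\ge c-C\sqrt\omega.$$
The constants here do not depend on $\omega$. A sufficiently small $\omega$ completes the proof. $\square$

### A.2 Theorem 4.2

**Proof.** In each case we construct a mixture of laws in $\mathcal P(L,m)$, all with $\Delta\ge c\psi$, that lies within total variation distance $\gamma$ of a mixture of invariant laws. The average power is then at most $\alpha+\gamma$, which proves the theorem.

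**Part 1: $m>p$ or $\ell>p$.** Under the null law, let all entries of $(Y_t,X_t^S)$ be independent standard normal. For an integer $b\in[m,n/2]$, place $N=\lfloor n/(2b)\rfloor$ consecutive slots of length $b$ at the start of the sequence. Choose $k=\min\{\lfloor L/2\rfloor,N\}$ slots uniformly at random. On each chosen slot, draw a coefficient vector with independent uniform entries $\pm\delta/\sqrt p$, where $\delta\le1/4$. Elsewhere set $\beta_t=0$. Keep the law of the design and the unit noise variance.

These laws belong to $\mathcal P(L,m)$. Put $\mathcal E=b\delta^2$. Pairing the chosen times with unchosen ones in (4.2) gives $\Delta\ge k\mathcal E/16$.

For one observation, the null expectation of the product of two likelihood ratios is
$$\mathbb E\exp\{(x_t\beta)(x_t\beta')\}\le\exp(\beta^\top\beta'+C\delta^4).$$
This follows from $e^y\le1+y+y^2e^{|y|}$, since $x_t\beta$ and $x_t\beta'$ are Gaussian with second moment $\delta^2$. Averaging over the signs, a slot chosen in both of two independent draws contributes a factor of at most
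$$\vartheta=\cosh(\mathcal E/p)^p\exp(C\mathcal E^2/b).$$
Thus $\log\vartheta\le C\mathcal E$ always, and $\log\vartheta\le C\mathcal E^2/p$ if $b\ge p$. All other slots contribute a factor of one.

The number of common slots is hypergeometric. Its moment generating function is at most that of the binomial law with parameters $k$ and $k/N$ (Hoeffding, 1963, Theorem 4). So the chi-squared divergence of the mixture from the null satisfies
$$1+\chi^2\le\exp\{k^2(\vartheta-1)/N\}.$$
Put $\ell'=\log(1+N/k^2)$ and $c_0=\log(1+\gamma^2)<1$. If $\log\vartheta\le c_0\ell'$, then $\vartheta-1\le c_0N/k^2$ by concavity. Hence $\chi^2\le\gamma^2$, which suffices. It remains to choose $b$ and $\mathcal E$.

*Suppose $\ell\le p<m$.* Take $b=m$ and $\mathcal E=c\sqrt{p\ell'}$. If $k=\lfloor L/2\rfloor$, then $\ell\le\ell'\le5\ell$. If $k=N$, then $\ell'\le1$ and $k^2\ell'\ge N\log2\ge cL^2\ell$. In both cases $\ell'\le5p$, so $\delta\le1/4$ for small $c$. Also $k\mathcal E\ge cL\sqrt{p\ell}\ge c\psi$.

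*Suppose $\ell>p$.* Take $b=\max\{m,\lceil\ell\rceil\}$. Since $1<\ell\le n/4$, we have $b\le n/2$ and $b\le2m\ell$. Therefore
$$N\ge\frac{L^2(e^\ell-1)}{8\ell}\ge\frac L4,\qquad k\ge\frac L4,\qquad\ell'\ge\log\Big(1+\frac{e^\ell-1}{2\ell}\Big)\ge c\ell .$$
The choice $\mathcal E=c\ell$ is admissible for small $c$, and it gives $k\mathcal E\ge cL\ell\ge c\psi$.

**Part 2: $m\le p$ and $\ell\le p$.** Let $b=\min\{p,\lfloor n/2\rfloor\}$ and $k=\min\{L,\lfloor n/(2b)\rfloor\}$. We modify the first $k$ slots of length $b$ and leave all other observations standard normal. On these slots we will have $\sigma_t^2=1/2$. By (4.2) with $\kappa=0$,
$$\Delta\ge ckb\ge c\min\{n,Lp\}\ge c\psi.$$

If $p=1$, then $b=1$. Take $Y_t\sim\mathcal N(\beta_t,1/2)$, with independent $\beta_t\sim\mathcal N(0,1/2)$. The mixture is exactly the null law.

Now let $s=p-1\ge1$, and label the predictors in $S$ by $1,\dots,s$. On a slot, let $Y_t,\varepsilon_t,X_t^1,\dots,X_t^{s-1}$ be independent standard normal, and set
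$$X_t^s=\zeta(Y_t+\varepsilon_t)+(1,X_t^1,\dots,X_t^{s-1})\,\theta .$$
Thus $X^s$ is a child of $Y$ whose mechanism changes from slot to slot. For every $\zeta\ne0$ and $\theta\in\mathbb R^s$, this law is nondegenerate Gaussian with $\sigma_t^2=1/2$.

Draw the parameters independently for each slot. Let $\theta\sim\mathcal N(0,I_s)$, let $\zeta$ have a uniform sign, and let $\log|\zeta|$ be uniform on $[-2T,-T]$. For comparison, replace $Y_t$ in the formula for $X_t^s$ by an unobserved independent copy $Y_t'$. The response is then independent of all predictors, so this gives a mixture of invariant laws.

Consider one slot. Let $Z$ be the $b\times s$ matrix with rows $(1,X_t^1,\dots,X_t^{s-1})$, and condition on $(Y,Y',\varepsilon,Z)$. Since $b\le s+1$, there are almost surely $\rho\ne0$ and $\theta_*\in\mathbb R^s$ with
$$Y'+\varepsilon=\rho(Y+\varepsilon)+Z\theta_*.$$
Hence the vector $X^s$ in the second mixture is obtained from the formula of the first by the substitution
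$$(\zeta,\theta)\mapsto(\rho\zeta,\ \theta+\zeta\theta_*).$$
This substitution changes the law of the parameters by at most
$$\big|\log|\rho|\big|/T+e^{-T}\|\theta_*\|$$
in total variation. By bounded convergence, the distance between the two mixtures on this slot tends to zero as $T\to\infty$. There are finitely many independent slots, so a large $T$ makes the total distance at most $\gamma$. $\square$

### A.3 Corollaries 4.3 and 4.5

**Proof of Corollary 4.3.** Part 2 is Theorem 4.1 with $L_0=0$.

For part 1, apply that theorem to $\varphi_{m_*}$, using $L_0\le2L$, $m\le m_*\le Cp$ and $\sqrt{p\ell}\le p+\ell$. If $\psi=n$ or $n<m_*$, the statement is vacuous for large $C$, because $\Delta\le n$.

For part 3, use $\varphi_{m_*}$ if $m<2m_*$. Otherwise take the smallest $i\ge1$ with $m_i\le m$. Then $m_i\ge m/2\ge m_*$ and $i\le1+\log_2(n/m)$. Halving $m$ at most doubles $\ell$, and $\log(4ei^2/\alpha)\le C\log\log(16n/m)$.

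The minimax statement follows by combining parts 1 and 2 with Theorem 4.2. $\square$

**Proof of Corollary 4.5.** The set $\tilde S$ is the intersection of a nonempty collection of at most $d$ invariant sets. All of these are accepted with probability at least $1-\alpha$. All non-invariant sets are rejected with probability at least $1-\gamma$. When both events occur, $\hat S=\tilde S$. $\square$

## B Auxiliary results

We use the following standard facts. For (G1)–(G3) see Boucheron et al. (2013), and for (G4) see Davidson and Szarek (2001, Theorem II.13). Fact (G5) is elementary. Here $\xi$ is a standard Gaussian vector.

- **(G1)** If $y$ is Gaussian with covariance at most $KI$ and $T$ is locally Lipschitz, then $\operatorname{Var}T(y)\le K\,\mathbb E\|\nabla T(y)\|^2$. Consequently, if $T$ is nonnegative and 1-Lipschitz, then $\mathbb E[T(y)-\{\mathbb ET(y)^2\}^{1/2}]^2\le2\operatorname{Var}T(y)\le2K$.
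- **(G2)** If $T$ is 1-Lipschitz, then $\mathbb P\{T(\xi)>\mathbb ET(\xi)+\sqrt{2w}\}\le e^{-w}$.
- **(G3)** If $M$ is symmetric with zero diagonal, then $\mathbb P(\xi^\top M\xi>2\|M\|_F\sqrt w+2\|M\|w)\le e^{-w}$.
- **(G4)** For a standard Gaussian $b\times s$ matrix with $b\ge s$, each of the events $s_{\max}>\sqrt b+\sqrt s+t$ and $s_{\min}<\sqrt b-\sqrt s-t$ for its extreme singular values has probability at most $e^{-t^2/2}$.
- **(G5)** A Gaussian vector $y$, not necessarily centered, satisfies $\mathbb E\|y\|^4\le3(\mathbb E\|y\|^2)^2$. A real Gaussian variable $f$ with $\mathbb Ef^2=\tau^2$ satisfies $\mathbb P(|f|<\delta\tau)\le C\delta$, with $C$ universal.

**Lemma B.1 (Gram matrices).** Under Assumption 2, let $B$ be a pure set with $|B|\ge(1+\eta/4)p$. Let $\lambda_-(B)$ and $\lambda_+(B)$ be the extreme eigenvalues of $\sum_{t\in B}x_t^\top x_t$ relative to its expectation. For each $\delta\in(0,1)$ there is a constant $C=C(\eta,\delta)$ such that the following hold.

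(i) $\mathbb P\{\lambda_-(B)<1/C\}\le\delta/p$.

(ii) Let $I$ be a fixed disjoint union of such sets, and put $\mathcal Q(\theta,\beta)=\sum_{t\in I}\{x_t(\theta\beta_t-\beta)\}^2$. With probability at least $1-\delta$,
$$C^{-1}\,\mathbb E\mathcal Q(\theta,\beta)\le\mathcal Q(\theta,\beta)\le C\,\mathbb E\mathcal Q(\theta,\beta)\qquad\text{for all }(\theta,\beta)\in\mathbb R^{p+1}.$$

**Proof.** The case $p=1$ is trivial, so let $p\ge2$ and $b=|B|$. After a linear change of coordinates, the design on $B$ is $(\mathbf 1,Z)$ with $Z$ standard Gaussian. We have $\lambda_+\le18+2(\|Z\|-2\sqrt b)_+^2/b$. Hence (G4) gives
$$\mathbb E(\lambda_+-18)_+\le4/p.$$

Rotating the rows turns $(\mathbf 1,Z)$ into
$$\begin{pmatrix}\sqrt b&\zeta\\0&Z'\end{pmatrix},$$
with $\zeta$ and $Z'$ standard Gaussian. Note that $\sqrt{b-1}-\sqrt{p-1}\ge c_\eta\sqrt b$. By (G2) and (G4), with probability at least $1-2e^{-cb}$ we have $\|\zeta\|\le2\sqrt b$ and $s_{\min}(Z')\ge c\sqrt b$. These two bounds imply $\lambda_-\ge c'$ for some $c'=c'(\eta)>0$. This proves (i) when $b$ exceeds a constant depending on $(\eta,\delta)$. Only finitely many pairs $(b,p)$ remain. For each of them, $\lambda_-$ has a fixed law and is almost surely positive, so (i) follows.

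For (ii), let $G_B$ be the matrix of the expected quadratic form on $B$. The empirical form on $B$ lies between $\lambda_-(B)G_B$ and $\lambda_+(B)G_B$. Restrict to the range of $\sum_BG_B$ and normalize this sum to be the identity. Then $\sum_B\operatorname{tr}G_B\le2p$. For any $c>0$, the eigenvalues of $\mathcal Q$ lie between
$$c\Big(1-\sum_B\mathbf 1\{\lambda_-(B)<c\}\operatorname{tr}G_B\Big)\qquad\text{and}\qquad18+\sum_B(\lambda_+(B)-18)_+\operatorname{tr}G_B .$$
By (i), the first sum has mean at most $\delta/4$ if $c$ is small enough. The second sum has mean at most $8$. By Markov's inequality, with probability at least $1-\delta$ the first is at most $1/2$ and the second is at most $16/\delta$. $\square$
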